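# Hump-Shaped Liquidity from a Dirichlet Principle for Automated Market Makers with Linear Price Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbitrage losses grow with variance, so volatility is usually expected to drive liquidity out of an automated market maker (AMM). Zang, Wang and Zhang instead report a hump-shaped relation, which they attribute to failed arbitrage and convex gas fees. We show that the hump requires neither. Our pool has linear price impact and a proportional fee. It faces a driftless reference price, symmetric market orders, arbitrageurs, and rational traders with private values.

We obtain three results. First, long-run trading volume solves a Dirichlet principle, which makes the return to liquidity strictly concave in variance. Second, the long-run competitive equilibrium is unique. Provided the pool attracts liquidity at some volatility, its depth has a single peak. If there is any noise trading, the peak occurs at strictly positive volatility for every fee, with at most one exception. Third, the hump has sharp testable features. Under Poisson arrivals, the distribution of the price gap alone reveals which side of the peak a pool is on. At fixed depth, the return-maximizing volatility grows as the tenth root of the arbitrage rate. If all noise trades are market orders, volatility raises the return by a factor of at most $10/9$, and this constant is optimal.

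Under Poisson arrivals, the single peak persists with Heston-type volatility, as a function of long-run variance.

## 1 Introduction

Liquidity providers (LPs) in an AMM earn fees on every swap and lose to traders who know the price on a centralized exchange (CEX). The standard measure of this cost, loss-versus-rebalancing (LVR), is proportional to variance [Milionis et al. 2022]. If noise traders merely add a fixed stream of fees, higher volatility must lower LP returns and shrink the pool.

Zang, Wang and Zhang [2026] question this conclusion. They report an ETH/USDC pool in which liquidity first rises with volatility and then falls. In their model, arbitrageurs who lose a priority race subsidize LPs at moderate volatility, and gas fees suppress trade at high volatility. Their hump theorem, however, assumes that volatility raises the marginal value of liquidity at some point. It also does not exclude several peaks. This leaves open whether, and when, volatility can help LPs if no arbitrageur ever trades at a loss.

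We answer this question for pools with linear price impact and symmetric market orders. Apart from an explicit knife-edge case, a little volatility always helps, and there is exactly one turning point.

The mechanism is simple. Suppose a large buy order has just been arbitraged, so that the pool price sits at the top of its no-arbitrage band. Suppose a large sell order comes next, and the CEX price moves by $w$ in between. If the price falls, arbitrageurs trade immediately. If it rises, they trade more after the sell order. In both cases volume per unit of depth increases by $|w|$. With fee $\gamma$, LPs gain $\gamma|w|$ and pay only $w^2/2$ in LVR. This effect disappears when the price impact of noise trades is ignored.

The global shape is harder to determine, because the stationary price gap has no closed form for general order flow. We show that its conditional distribution function minimizes a quadratic energy, and that the minimum is the trading volume (§4). The energy of each candidate distribution function is concave in variance, so the minimum is concave too. This gives the hump theorem without any parametric assumption on order sizes, private values or arrival times.

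The same principle yields quantitative predictions (§5). Under Poisson arrivals, if $f$ is the stationary density of the AMM–CEX price gap, the return $R$ per unit of depth depends on the variance $v$ through

$$\frac{\partial R}{\partial v}=\gamma\int f(x)^2\,dx-\frac12 .$$

We also locate the peak when arbitrage is fast and bound its height. Finally, we extend the analysis to stochastic volatility, asymmetric order flow and small gas fees (§6). In the last two extensions we prove a rise and a fall, but not uniqueness of the peak.

## 2 Literature Review

Milionis et al. [2022] introduce LVR and treat noise trading as a separate flow of fees. Milionis, Moallemi and Roughgarden [2023] compute the stationary price gap and arbitrage profits with fees and Poisson arrivals. Nezlobin and Tassy [2025] treat other block times, and Bundi [2026] adds price jumps. In these calculations only arbitrage moves the pool price.

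Among equilibrium models, Lehar and Parlour [2025] obtain a pool size that decreases with volatility. Campbell et al. [2025] reach the same conclusion by simulating a dynamic model in which traders route a fixed demand between venues. That trader model differs from ours. Our private-value traders resemble the liquidity traders of He, Yang and Zhou [2024]. Gas competition between arbitrageurs, which we do not need, is solved for two players by He, Yang and Zhou [2025].

Two papers are closest to our result. Aoyagi and Ito [2025] derive a hump in a one-period model in which an AMM coexists with a limit order book. Zang, Wang and Zhang [2026] derive one in a dynamic model, conditional on the existence of a rising region. We prove that the rising region exists, characterize when it does not, and show that the peak is unique. Our traders' arrival rates and preferences do not depend on volatility.

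Our tools have classical sources. Lemma 1 is the minimal-variation property of the play operator [Łochowski and Ghomrasni 2015]. The stationary construction follows Loynes [1962]. Theorem 3 combines two known ideas: distribution functions of reflected processes are exit probabilities [Siegmund 1976], and transition rates of reversible processes are capacities [Doyle and Snell 1984; E and Vanden-Eijnden 2006]. Asmussen and Pihlsgård [2007] study related loss rates for reflected Lévy processes. We prove the versions that we use.

## 3 Institutional Background

**Centralized exchange.** The reference price is $P_t=P_0+\sqrt v\,B_t$, where $B$ is a Brownian motion and $v\ge0$.

**Automated market maker.** The pool has depth $K>0$, marginal price $Q_t$ and fee $\gamma>0$. A signed purchase $q$ costs

$$Qq+\frac{q^2}{2K}+\gamma|q|$$

and moves the marginal price to $Q+q/K$. Fees are paid out to LPs. This is the local quadratic expansion of a constant function market maker, which Zang, Wang and Zhang also use for noise and overrun trades. Appendix A.1 relates it to the exact constant-product pool. We call $X_t=Q_t-P_t$ the *gap* and $[-\gamma,\gamma]$ the *band*. We write $H_0$ for the distribution function of the uniform law on the band.

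**Market orders.** Let $Z$ be a compound Poisson process whose jump measure $\nu$ on $\mathbb R\setminus\{0\}$ is finite and symmetric, with finite second moment. We allow $\nu=0$ and put $m=\int|z|\,\nu(dz)$. A jump $z$ is an order for $K^\beta z$ units, where $\beta\in[0,1]$. It moves the pool price by $\iota z$, where $\iota=K^{\beta-1}$. Order sizes are fixed when $\beta=0$ and proportional to depth when $\beta=1$.

**Optimizing traders.** These arrive at times $T_n=\tau_1+\dots+\tau_n$. The $\tau_n>0$ are i.i.d. with mean $\bar\tau$ and finite variance, which covers both Poisson arrivals and fixed block times. Trader $n$ values the asset at $P_{T_n}+Y_n$, where the $Y_n$ are i.i.d. with finite variance. Their law need not be symmetric. A trader with $Y_n=0$ is an arbitrageur, and we assume $\mathbb P(Y=0)>0$.

The inputs $B$, $Z$, $(\tau_n)$ and $(Y_n)$ are independent. We say there is *noise trading* if $\nu\ne0$ or $\mathbb P(Y\neq0)>0$.

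**Liquidity providers.** LPs are competitive and risk neutral, and they value each trade at the current CEX price. The marginal flow cost of financing depth is $c(K)$. It is continuous, strictly increasing and unbounded, with $c(0)\ge0$. Depth is chosen for the long run, so our results compare stationary markets with different variances.

## 4 Baseline Model

### 4.1 Trader's Optimization Problem

Facing gap $X$, trader $n$ maximizes $(Y_n-X)q-q^2/(2K)-\gamma|q|$. She therefore moves the gap to the nearest point of $I_n=[Y_n-\gamma,Y_n+\gamma]$. Write $\Pi_I$ for projection onto $I$ and $X_n$ for the gap after her trade. Then

$$X_n=\Pi_{I_n}(X_{n-1}+\xi_n),\qquad \xi_n=\iota\,(Z_{T_n}-Z_{T_{n-1}})-(P_{T_n}-P_{T_{n-1}}). \tag{1}$$

Her volume per unit of depth is $|X_n-X_{n-1}-\xi_n|$.

**Lemma 1 (Least volume).** *Let $X_i=\Pi_{I_i}(X_{i-1}+\xi_i)$ for arbitrary closed intervals $I_i$ and real numbers $\xi_i$. For every $x_0\in\mathbb R$ and all $x_i\in I_i$,*

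$$\sum_{i=1}^n|X_i-X_{i-1}-\xi_i|\le|X_0-x_0|+\sum_{i=1}^n|x_i-x_{i-1}-\xi_i| .$$

### 4.2 LP's Long-Run Return

Let $R(K,v)$ be the limit of expected LP profit up to $T_n$, divided by $Kn\bar\tau$. Define the volume rate of optimizing traders by

$$A(K,v)=\lim_{n\to\infty}\frac1{n\bar\tau}\,\mathbb E\sum_{i=1}^n|X_i-X_{i-1}-\xi_i| .$$

**Proposition 2 (LP return).** *Both limits exist and do not depend on the initial gap, and*

$$R(K,v)=\gamma\big(\iota m+A(K,v)\big)-\frac v2 . \tag{2}$$

*The function $R$ is continuous on $(0,\infty)\times[0,\infty)$, is nonincreasing in $K$, and tends to $-\infty$ as $v\to\infty$.*

Equation (2) is the familiar decomposition into fees and LVR. All interaction between noise and volatility is contained in $A$. Appendix A.2 proves both statements.

### 4.3 A Dirichlet Principle for Trading Volume

Call a measurable function $h:\mathbb R^2\to[0,1]$ *admissible* if $h(y,x)=0$ for $x<y-\gamma$ and $h(y,x)=1$ for $x\ge y+\gamma$. With $Y_0$ a further independent copy of $Y$, define its energy by

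$$\mathcal E_v(h)=\mathbb E\int_{\mathbb R}\big(h(Y_1,x)-h(Y_0,x-\xi_1)\big)^2dx .$$

**Theorem 3 (Dirichlet principle).** *For all $K>0$ and $v\ge0$,*

$$\bar\tau A(K,v)=\min_{h\text{ admissible}}\mathcal E_v(h).$$

*Under any invariant law of (1), the function $F(y,x)=\mathbb P(X_0\le x\mid Y_0=y)$ attains the minimum. Consequently $R(K,\cdot)$ is strictly concave on $[0,\infty)$.*

Thus each additional unit of variance creates less fee-paying volume than the previous one, while its LVR cost stays the same. The proof is in Appendix A.3.

### 4.4 Hump-Shaped Equilibrium Liquidity

An *equilibrium depth* is either a $K>0$ with $R(K,v)=c(K)$, or $K=0$ when $R(K',v)\le c(K')$ for every $K'>0$.

Call the order flow *neutral* if $\nu=0$ and

$$s\,\mathbb P(Y>s)=(2\gamma-s)\,\mathbb P(Y\le s-2\gamma)\qquad\text{for all }0<s<2\gamma . \tag{3}$$

A market of arbitrageurs alone is neutral. So is one in which the nonzero private values are uniform on $[-2\gamma,2\gamma]$ and there are no market orders.

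**Theorem 4 (The hump).** *In the model of §3, the following hold.*

1. *(Returns.) If the flow is not neutral, then for every $K$ the right derivative of $R(K,\cdot)$ at zero is strictly positive, possibly infinite. If the flow is neutral, $R(K,\cdot)$ is strictly decreasing.*
2. *(Equilibrium.) Every $v$ has a unique equilibrium depth $K^*(v)$. It is continuous in $v$ and tends to zero as $v\to\infty$.*
3. *(Single peak.) Suppose $K^*$ is not identically zero. Then it has a unique maximizer $v^*$, and $\{K^*>0\}$ is an interval. On this interval $K^*$ is strictly increasing before $v^*$ and strictly decreasing after it. Moreover, $v^*>0$ if and only if the flow is not neutral.*
4. *(Scope.) If there is noise trading, the flow is neutral for at most one fee $\gamma$. If the flow is not neutral and $c(0)=0$, then $K^*$ is not identically zero.*

At low volatility the gap concentrates near the points where traders leave it. Small price moves then generate enough volume to outweigh their LVR. At high volatility, volume grows only like $\sqrt v$ while LVR grows like $v$. Concavity allows just one transition between these regimes. The proof is in Appendix A.4.

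## 5 Empirical Implications: Slope, Location, and Height of the Hump

### 5.1 The Price Gap as a Sufficient Statistic

**Theorem 5 (Marginal value of variance).** *Suppose arrivals are Poisson and $v>0$. The time-stationary gap has a unique law, with a square-integrable density $f$, and*

$$\frac{\partial R}{\partial v}=\gamma\int f^2-\frac12 . \tag{4}$$

*At an equilibrium with $K^*(v)>0$, the number $2\gamma\int f^2-1$ has the sign of $v^*-v$.*

The uniform density on the band has $2\gamma\int f^2=1$. Volatility therefore attracts liquidity exactly when the gap is more concentrated, in this sense, than that benchmark. The test needs only the fee and the two price series. It does not require classifying trades as informed or uninformed. See Appendix A.5.

### 5.2 Location of the Peak

Let arbitrageurs arrive at Poisson rate $\Lambda$. Let the other optimizing traders arrive as a Poisson process with a fixed finite intensity measure $\rho(dy)$ over nonzero private values. For a distribution function $H$, put

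$$S[H](x)=\int\big(H(x+\iota z)-H(x)\big)\nu(dz)-\rho\big((x+\gamma,\infty)\big)H(x)+\rho\big((-\infty,x-\gamma]\big)\big(1-H(x)\big).$$

This is the rate at which noise trading changes $H$. Let $\chi_0$ solve $\chi_0''=-2S[H_0]$ on the band with $\chi_0(\pm\gamma)=0$, and set $W=\int_{-\gamma}^{\gamma}(\chi_0')^2$.

**Theorem 6 (Tenth-root law).** *Fix $K$, $\gamma$, $\nu$ and $\rho$, and suppose the flow is not neutral. Then $W>0$, and the maximizer $\hat v$ of $R(K,\cdot)$ satisfies*

$$\hat v\sim\Big(\tfrac{32}{9}\,\gamma^4W^2\Lambda\Big)^{1/5}\qquad\text{as }\Lambda\to\infty .$$

When $\nu=0$ or $\beta=1$, the return does not depend on $K$, so $\hat v$ is also the equilibrium peak. Faster arbitrage moves the peak outward without bound, but slowly: doubling the peak volatility takes about a thousandfold increase in $\Lambda$.

For example, suppose $\rho=0$ and market orders arrive at rate $n$, each with price impact at least $2\gamma$. Then $S[H_0](x)=-nx/(2\gamma)$ on the band and $W=2n^2\gamma^3/45$. Hence

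$$\hat v\approx0.371\,\gamma^2n^{4/5}\Lambda^{1/5}.$$

With a 30 basis point fee, one such order per hour and an arbitrageur every twelve seconds, this asymptotic formula puts the peak near 1.6% daily volatility. The theorem is proved in Appendix A.6.

### 5.3 Height of the Hump

**Theorem 7 (Market orders versus private values).**

1. *If $Y\equiv0$, then $R(K,v)\le\frac{10}9R(K,0)$ for all $K$ and $v$. No smaller constant works for all such markets. If also $\beta=0$, then $K^*(v)\le\frac{10}9K^*(0)$.*
2. *If $\nu=0$, $|Y|\le\gamma$, $\mathbb P(Y\ne0)>0$ and $c(0)=0$, then $K^*(0)=0<K^*(v^*)$.*

Market orders of fixed size thus always create a hump, but only a modest one. Price-sensitive traders can make the pool owe all of its liquidity to volatility.

In the second case long-run volume is zero at $v=0$. At small positive $v$, traders lose on average against the CEX price, because $R>0$. Ex-post unprofitable volume can therefore rise with volatility without any failed arbitrage. See Appendix A.7.

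## 6 Extended Model: Stochastic Volatility, Asymmetric Flow, and Gas Fees

Each subsection changes one feature of the baseline. The proofs are in Appendices A.8 and A.9.

### 6.1 Stochastic Volatility

Let $dP_t=\sqrt{vU_t}\,dB_t$. Here $U$ is a stationary, reversible, nonnegative Markov process with continuous paths, independent of the other inputs. Assume $U_0>0$ almost surely and $\mathbb EU_0=1$. The normalized stationary Heston variance process is an example. Depth depends on the long-run variance $v$ and is not adjusted to $U_t$. Write $R^{\rm sv}$ for the return.

**Theorem 8 (The hump under stochastic volatility).** *If arrivals are Poisson, then $R^{\rm sv}(K,\cdot)$ is strictly concave, Theorem 4 holds unchanged, and*

$$\mathbb E\,R(K,vU_0)\le R^{\rm sv}(K,v)\le R(K,v). \tag{5}$$

There is no restriction on the speed of mean reversion. By (5), fluctuations in variance never raise equilibrium liquidity, although a higher mean variance can.

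### 6.2 Asymmetric Order Flow

**Proposition 9 (Square-root rise).** *Replace symmetry of $\nu$ by the assumption that it charges both half-lines. For each $K$ there is $\kappa>0$ such that*

$$R(K,v)\ge R(K,0)+\kappa\sqrt v-v/2\qquad\text{for all }v\ge0 .$$

*Part 2 of Theorem 4 still holds. If $K^*$ is not identically zero, all of its maximizers are strictly positive.*

### 6.3 Gas Fees

Suppose an optimizing trader pays a gas fee if she trades, and trades only when her surplus covers it. The fee may be any adapted process with values in $[0,\bar g]$. Market orders are unchanged. Write $A_\gamma$ for the gas-free volume rate at pool fee $\gamma$.

**Proposition 10 (Small gas fees).** *The lower and upper limits of the average LP return with gas lie in*

$$\Big[R(K,v)-2\sqrt{2\bar g/K}\;A_{\gamma/2}(K,v),\;R(K,v)\Big].$$

For non-neutral flow, choose $v_1$ with $R(K,v_1)>R(K,0)$. Under any gas schedule $g(v)$ with $g(v_1)$ small enough, the return at $v_1$ exceeds the return at zero and at all large $v$. No convexity of $g$ is needed.

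## 7 Conclusion

With linear price impact and symmetric market orders, the return to liquidity is strictly concave in variance. Outside the neutral case it rises before it falls, and equilibrium depth inherits this shape. A hump in the data is therefore not, by itself, evidence that arbitrageurs make losing trades. The gap statistic (4) and the $10/9$ bound offer ways to distinguish explanations, although we have not taken them to data.

We have not proved uniqueness of the peak with gas, with asymmetric market orders, or for the exact constant-product curve. Nor have we treated LPs who adjust depth to current volatility. These are natural next steps.

## References

- J. Aoyagi and Y. Ito. 2025. Coexisting exchange platforms: Limit order books and automated market makers. *Journal of Political Economy Microeconomics* 3(3).
- S. Asmussen and M. Pihlsgård. 2007. Loss rates for Lévy processes with two reflecting barriers. *Mathematics of Operations Research* 32(2).
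- N. Bundi. 2026. Optimal block time for AMM liquidity providers under jump-diffusion prices. arXiv:2608.30321.
- S. Campbell, P. Bergault, J. Milionis and M. Nutz. 2025. Optimal fees for liquidity provision in automated market makers. arXiv:2508.08152, revised October 2026.
- P. Doyle and J. L. Snell. 1984. *Random Walks and Electric Networks*. Mathematical Association of America.
- W. E and E. Vanden-Eijnden. 2006. Towards a theory of transition paths. *Journal of Statistical Physics* 123.
- X. D. He, C. Yang and Y. Zhou. 2024. Optimal design of automated market makers on decentralized exchanges. Preprint.
- X. D. He, C. Yang and Y. Zhou. 2025. Arbitrage on decentralized exchanges. arXiv:2507.08302.
- A. Lehar and C. Parlour. 2025. Decentralized exchange: The Uniswap automated market maker. *Journal of Finance* 80(1).
- R. Łochowski and R. Ghomrasni. 2015. The play operator, the truncated variation and the generalisation of the Jordan decomposition. *Mathematical Methods in the Applied Sciences* 38(3).
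- R. Loynes. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58.
- J. Milionis, C. Moallemi and T. Roughgarden. 2023. Automated market making and arbitrage profits in the presence of fees. arXiv:2305.14604.
- J. Milionis, C. Moallemi, T. Roughgarden and A. L. Zhang. 2022. Automated market making and loss-versus-rebalancing. arXiv:2208.06046.
- A. Nezlobin and M. Tassy. 2025. Loss-versus-rebalancing under deterministic and generalized block-times. arXiv:2505.05113.
- D. Siegmund. 1976. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Annals of Probability* 4(6).
- C. Zang, Z. Wang and W. Zhang. 2026. A dynamic equilibrium model for automated market makers. arXiv:2603.08603.

## A Supplementary Materials: Remarks and Proofs

We write $e_n=Y_n$ in the baseline and $e_n=(U_{T_n},Y_n)$ under stochastic volatility. Appendix A.2 and Steps 1–2 of Appendix A.3 cover both cases. We omit $K$ when it is fixed.

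### A.1 Remark: Linear Impact versus Constant Product

Consider reserves $(k/\sqrt Q,\,k\sqrt Q)$ and a paid-out fee $\gamma$ in log units. Let $\log P$ be a driftless Brownian motion with variance rate $v$. Let valuations be $Pe^Y$, and let market orders shift $\log Q$ by $\iota z$. Then $X=\log(Q/P)$ obeys (1) exactly, with $\log P$ in place of $P$.

A trade from $x$ to $x'$ earns LPs the fraction

$$\frac14\int_x^{x'}\big(e^{s/2\pm\gamma}-e^{-s/2}\big)\,ds$$

of the fair pool value $2k\sqrt P$, where the sign is that of $x'-x$.

Scale $\gamma$, $Y$, $z$ and $\sqrt v$ by $\epsilon$, so that $X$ also scales by $\epsilon$. Suppose $Y$ and $z$ are bounded and $\tau$ has an exponential moment. Taylor expansion then shows that these fractions accrue at rate $\epsilon^2R/4+O(\epsilon^3)$. Every strict comparison between returns at two variances therefore carries over to the constant-product pool for small $\epsilon$.

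### A.2 Proofs of Lemma 1 and Proposition 2

**Lemma 1.** The projection $X_i$ lies between $X_{i-1}+\xi_i$ and $x_i$. Hence

$$|X_i-X_{i-1}-\xi_i|+|X_i-x_i|=|X_{i-1}+\xi_i-x_i|\le|X_{i-1}-x_{i-1}|+|x_i-x_{i-1}-\xi_i| .$$

Sum over $i$. ∎

**Stationarity.** Extend the inputs to all $n\in\mathbb Z$, and start (1) at time $-k$ from $Y_{-k}+\gamma$. Projections are monotone, so the resulting $X_n$ is nonincreasing in $k$. It is also bounded below by $Y_n-\gamma$. The limit is a stationary solution that depends only on inputs up to time $n$. Thus the Markov chain $(e_n,X_n)$ has an invariant law.

By Lemma 1, changing $X_0$ changes cumulative volume by at most the change in $X_0$. So $A$ exists, and under every invariant law

$$\bar\tau A=\mathbb E|X_1-X_0-\xi_1| . \tag{6}$$

**Accounting.** A trade that moves the gap from $x$ to $x'$ has size $q=K(x'-x)$. It earns LPs

$$xq+\frac{q^2}{2K}+\gamma|q|=K\Big(\frac{x'^2-x^2}2+\gamma|x'-x|\Big).$$

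Between trades $dX=-dP$. By Itô's formula, profit per unit of depth up to $T_n$ is therefore

$$\gamma\sum_{\rm trades}|\Delta X|+\frac{X_n^2-X_0^2}2+\int_0^{T_n}X_{t-}\,dP_t-\frac12\langle P\rangle_{T_n}.$$

We have $\mathbb E\sup_{t\le T_n}X_t^2<\infty$ and $\mathbb E\langle P\rangle_{T_n}=vn\bar\tau$. The Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities then show that the stochastic integral has mean zero. Also $|X_n|\le|Y_n|+\gamma$, and market orders contribute $\iota mn\bar\tau$ to the expected sum. This gives (2).

**Comparison.** Apply Lemma 1 with $(x_i)$ equal to the gap path under other parameters $(K',v')$. Then

$$|A(K,v)-A(K',v')|\le m|\iota-\iota'|+|\sqrt v-\sqrt{v'}|/\sqrt{\bar\tau}.$$

So $R$ is continuous. The sum $\iota m+A$ is nondecreasing in $\iota$, hence nonincreasing in $K$. Finally $A=O(\sqrt v)$ as $v\to\infty$, so $R\to-\infty$. Symmetry of $\nu$ was not used. ∎

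### A.3 Proof of Theorem 3

Work under an invariant law. Put

$$F(e,x)=\mathbb P(X_0\le x\mid e_0=e),\qquad G(e,x)=\mathbb P(X_0+\xi_1\le x\mid e_1=e).$$

For a function $k$, abbreviate $k_1=k(e_1,x)$ and $k_0=k(e_0,x-\xi_1)$. Given $e_0$, the variable $X_0$ is independent of $(e_1,\xi_1)$. Therefore $G_1=\mathbb E[F_0\mid e_1]$.

By (1) and invariance, $F$ is admissible and

$$F(e,x)=G(e,x)\qquad\text{for }y-\gamma\le x<y+\gamma, \tag{7}$$

where $y$ is the private value in $e$. For admissible $k$, the difference $k_1-k_0$ is bounded and vanishes outside an interval of length $|Y_1-Y_0-\xi_1|+2\gamma$. This justifies the uses of Fubini's theorem below.

**Step 1: the energy of $F$ is the volume.** For admissible $k$, let $J(e)=\int(k(e,x)-\mathbf 1_{x\ge0})\,dx$. Then

$$\int(k_1-k_0)\,dx=J(e_1)-J(e_0)+\xi_1,$$

which has mean zero. Apply this with $k=F$ and $k=F^2$ in the identity

$$(F_1-F_0)^2=(F_1-F_0)(2F_1-1)+(F_1-F_0)-(F_1^2-F_0^2).$$

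Conditioning on $e_1$ and using (7), we get

$$\mathcal E_v(F)=\mathbb E\int(F_1-G_1)(2F_1-1)\,dx=\mathbb E\Big[\int_{-\infty}^{Y_1-\gamma}G_1\,dx+\int_{Y_1+\gamma}^\infty(1-G_1)\,dx\Big].$$

The right side is the expected distance from $X_0+\xi_1$ to $I_1$. By (6) it equals $\bar\tau A$.

**Step 2: $F$ is a minimizer.** Let $h=F+g$ be admissible, so that $g$ vanishes outside $[y-\gamma,y+\gamma)$.

The triples $(e_0,e_1,\xi_1)$ and $(e_1,e_0,-\xi_1)$ have the same law. In the baseline this follows from independence and the symmetry of $\xi_1$. Under stochastic volatility, the conditional law of $\xi_1$ is symmetric and depends only on $\tau_1$ and $\int_0^{\tau_1}U_t\,dt$, and $U$ is reversible.

This reversal, followed by a translation of $x$, exchanges the subscripts $0$ and $1$. Hence, by (7),

$$\mathbb E\int(F_1-F_0)(g_1-g_0)\,dx=2\,\mathbb E\int(F_1-F_0)g_1\,dx=2\,\mathbb E\int(F_1-G_1)g_1\,dx=0 .$$

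It follows that

$$\mathcal E_v(h)=\mathcal E_v(F)+\mathcal E_v(g)\ge\mathcal E_v(F). \tag{8}$$

**Step 3: concavity.** Since $F$ is a minimizer, we may restrict attention to admissible $h$ for which every $h(y,\cdot)$ is a distribution function. Then $H(x)=\mathbb E\,h(Y,x)$ is the distribution function of a law $\mu$ with finite mean.

Put $\psi(\omega)=\int(1-\cos\iota\omega z)\,\nu(dz)$. The characteristic function of $\xi_1$ is

$$\varphi_v(\omega)=\mathbb E\,e^{-\tau(\psi(\omega)+v\omega^2/2)} .$$

Independence of $Y_0$, $Y_1$ and $\xi_1$ gives

$$\mathcal E_v(h)=2\int\operatorname{Var}h(Y,x)\,dx+\mathbb E\int\big(H(x)-H(x-\xi_1)\big)^2dx .$$

The Fourier transform of $H-H(\cdot-\xi)$ has squared modulus $2|\hat\mu(\omega)|^2(1-\cos\omega\xi)/\omega^2$. By Plancherel's theorem,

$$\mathcal E_v(h)=2\int\operatorname{Var}h(Y,x)\,dx+\frac1\pi\int|\hat\mu(\omega)|^2\,\frac{1-\varphi_v(\omega)}{\omega^2}\,d\omega . \tag{9}$$

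For $\omega\ne0$, the function $1-\varphi_v(\omega)$ is increasing and strictly concave in $v$. Also $\hat\mu\ne0$ near the origin. So each $\mathcal E_v(h)$ is increasing and strictly concave in $v$.

Let $v=tv_1+(1-t)v_2$ with $v_1\ne v_2$ and $0<t<1$, and let $F$ be a minimizer at $v$. Then

$$\bar\tau A(v)=\mathcal E_v(F)>t\,\mathcal E_{v_1}(F)+(1-t)\,\mathcal E_{v_2}(F)\ge\bar\tau\big(tA(v_1)+(1-t)A(v_2)\big).$$

Thus $A$ is nondecreasing and strictly concave, and (2) completes the proof. ∎

For later use, (9) and $1-e^{-s}\le s$ give

$$\mathcal E_v(h)\le\mathcal E_0(h)+\frac{\bar\tau v}{2\gamma}\qquad\text{whenever }\mu\text{ is uniform on the band}. \tag{10}$$

### A.4 Proof of Theorem 4

**The meaning of neutrality.** Suppose $\nu=0$ and $v=0$. One step of (1) maps a distribution function $H$ to $H-aH+b(1-H)$, where

$$a(x)=\mathbb P(Y>x+\gamma),\qquad b(x)=\mathbb P(Y\le x-\gamma).$$

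So $H_0$ is invariant exactly when $aH_0=b(1-H_0)$ everywhere. Inside the band this is (3). Letting $s\downarrow0$ and $s\uparrow2\gamma$ in (3) gives $\mathbb P(|Y|\ge2\gamma)=0$, which implies the equality elsewhere. Thus the flow is neutral exactly when $\nu=0$ and the uniform law on the band is invariant at $v=0$.

**Part 1, neutral flow.** Let $F$ be the minimizer at $v=0$ given by the uniform invariant law. By (10), $A(v)\le A(0)+v/(2\gamma)$. Hence $R(v)\le R(0)$ for all $v$, and strict concavity makes $R$ strictly decreasing.

**Part 1, non-neutral flow.** Take $v_j\downarrow0$, with invariant gap laws $\mu_j$ and corresponding minimizers $F^j$. The laws are tight because $|X_0|\le|Y_0|+\gamma$. Pass to a subsequence with weak limit $\mu$. The map in (1) is continuous, so $\mu$ is invariant at $v=0$.

By Theorem 3,

$$\bar\tau\big(A(v_j)-A(0)\big)\ge\mathcal E_{v_j}(F^j)-\mathcal E_0(F^j).$$

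Divide by $v_j$, and apply (9) and Fatou's lemma:

$$A'(0+)\ge\frac1{2\pi\bar\tau}\int|\hat\mu(\omega)|^2\,\mathbb E\big[\tau e^{-\tau\psi(\omega)}\big]\,d\omega . \tag{11}$$

Since $\psi$ is bounded, the expectation in (11) is bounded away from zero. If $\mu$ has no square-integrable density, then $A'(0+)=\infty$ and we are done.

Otherwise $\mu$ has a density $p\in L^2$, and in particular no atoms. Invariance gives

$$0=\mu(\{-\gamma,\gamma\})\ge\mathbb P(Y=0)\,\mathbb P(|X_0+\xi_1|\ge\gamma).$$

So $X_0+\xi_1$ lies in the band almost surely. If $\nu\ne0$, then $\xi_1$ is unbounded and independent of $X_0$, which makes this impossible. Hence $\nu=0$, $\xi_1=0$, and $p$ is supported on the band.

Now (11) and the Cauchy–Schwarz inequality give $A'(0+)\ge\int p^2\ge1/(2\gamma)$. The last inequality is strict unless $p$ is uniform, which would make the flow neutral. So $R'(0+)=\gamma A'(0+)-\frac12>0$.

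**Part 2.** The function $\Delta(K,v)=R(K,v)-c(K)$ is continuous, strictly decreasing in $K$, and negative for large $K$. This gives existence and uniqueness. For $K>0$ it also gives

$$K^*(v)-K\ \text{ has the same sign as }\ \Delta(K,v). \tag{12}$$

Continuity of $K^*$ follows from (12). So does $K^*(v)\to0$, because $\Delta(K,v)\to-\infty$ for every $K$.

**Part 3.** Let $v_1<v<v_2$, and suppose $K=\min\{K^*(v_1),K^*(v_2)\}>0$. Then $\Delta(K,\cdot)\ge0$ at $v_1$ and $v_2$. Strict concavity gives $\Delta(K,v)>0$, so

$$K^*(v)>\min\{K^*(v_1),K^*(v_2)\}.$$

A maximizer exists by Part 2. The last inequality shows that it is unique and that $\{K^*>0\}$ is an interval. Taking $v_2=v^*$ or $v_1=v^*$ gives strict monotonicity on each side.

For neutral flow, Part 1 and (12) give $v^*=0$. For non-neutral flow, $v^*>0$ is immediate if $K^*(0)=0$. If $K^*(0)=K>0$, Part 1 gives $\Delta(K,v)>0$ for small $v>0$, so again $v^*>0$.

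**Part 4.** Suppose (3) holds, so that $|Y|<2\gamma$ almost surely. If $\mathbb P(Y>0)>0$, taking $s$ near zero shows that $\operatorname{ess\,inf}Y=-2\gamma$. If $\mathbb P(Y<0)>0$, taking $s$ near $2\gamma$ shows that $\operatorname{ess\,sup}Y=2\gamma$. With noise trading, neutrality therefore forces $2\gamma=\operatorname{ess\,sup}|Y|$.

Finally, $R(1,0)\ge0$ by (2). For non-neutral flow, Part 1 gives $R(1,v)>0$ for some $v$. If $c(0)=0$, then $R(K,v)\ge R(1,v)>c(K)$ for small $K$. ∎

### A.5 Proof of Theorem 5

Let $v>0$. Two invariant laws give two minimizers, whose difference $g$ has zero energy by (8). Let $\bar g(x)=\mathbb E\,g(Y,x)$, which is the difference of the two gap distribution functions. Jensen's inequality gives $\mathbb E\int(\bar g(x)-\bar g(x-\xi_1))^2dx=0$. So $\bar g$ is periodic and square integrable, hence zero. The invariant gap law $\mu_v$ is therefore unique. By the tightness argument of Appendix A.4, it is weakly continuous in $v>0$.

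Put $\lambda=1/\bar\tau$. Under Poisson arrivals, the time since the last arrival is exponential with rate $\lambda$ and independent of the gap left by that arrival. The time-stationary gap thus has the law of $X_0+\xi_1$. Its characteristic function is $\hat\mu_v\varphi_v$, where

$$\varphi_v=\frac{\lambda}{\lambda+\psi+v\omega^2/2}\in L^2 .$$

So it has a density $f\in L^2$.

Differentiate (9) in $v$, holding the minimizer fixed. By Theorem 3, the result is a supergradient of $A$ at $v$ after division by $\bar\tau$. It equals

$$\frac1{2\pi}\int|\hat\mu_v|^2\varphi_v^2\,d\omega=\int f^2 .$$

This is continuous in $v>0$ by dominated convergence. A concave function with a continuous choice of supergradient is differentiable, which proves (4).

Now let $K=K^*(v)>0$. If $v\ne v^*$, then (12) gives $R(K,v^*)>c(K)=R(K,v)$. By concavity, $\partial_vR(K,v)$ has the sign of $v^*-v$. If $v=v^*$, then $v$ maximizes $R(K,\cdot)$ and the derivative vanishes. ∎

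### A.6 Proof of Theorem 6

**Positivity of $W$.** We have $W=0$ exactly when the right-continuous function $S[H_0]$ vanishes on $(-\gamma,\gamma)$. If $\nu\ne0$, its right limit at $-\gamma$ is positive. If $\nu=0$, its vanishing is condition (3). So $W>0$.

**The stationary equation.** Fix $t>0$, and put $v=t\Lambda^{1/5}$ and $\varepsilon=\sqrt{v/(2\Lambda)}$. As $\Lambda\to\infty$,

$$v\to\infty,\qquad\varepsilon\to0,\qquad\varepsilon v^2=t^{5/2}/\sqrt2 .$$

Let $H$ be the time-stationary distribution function of the gap, and let $O=\{|x|>\gamma\}$. The integrated forward equation is

$$\tfrac v2H''-\Lambda\mathbf 1_O\,(H-H_0)+S[H]=0 .$$

Without the last term, it is solved by the distribution function $H^\varepsilon$ of the density

$$f^\varepsilon(x)=\frac{e^{-(|x|-\gamma)_+/\varepsilon}}{2(\gamma+\varepsilon)},$$

as in Milionis, Moallemi and Roughgarden [2023]. The function $\chi=v(H-H^\varepsilon)$ lies in the Sobolev space $W^{1,2}(\mathbb R)$ and satisfies

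$$\chi''-\varepsilon^{-2}\mathbf 1_O\,\chi=-2S[H].$$

Testing against $\chi$ gives

$$N:=\int(\chi')^2+\varepsilon^{-2}\int_O\chi^2=2\int S[H]\,\chi . \tag{13}$$

**Convergence.** Below, $C$ denotes constants independent of $\Lambda$. We have $S[H_0]\in L^2$ and

$$\|S[H]-S[H_0]\|_2\le C\|H-H_0\|_2\le C\|\chi\|_2/v+o(1).$$

For $\varepsilon\le1$, the Poincaré inequality gives $\|\chi\|_2^2\le CN$. So (13) implies $N\le C(\sqrt N+N/v)$. Hence $N$ is bounded, and $S[H]\to S[H_0]$ in $L^2$.

Any weak limit of $\chi$ in $W^{1,2}$ vanishes on $O$ and solves the equation defining $\chi_0$ on the band. It therefore equals $\chi_0$, extended by zero. By (13), $N\to2\int S[H_0]\chi_0=W$. Weak lower semicontinuity gives $\liminf\int(\chi')^2\ge W$. Consequently

$$\int(\chi')^2\to W,\qquad\int_O\chi^2=o(\varepsilon^2).$$

**The slope.** Write $f=f^\varepsilon+\chi'/v$. Direct integration gives

$$\gamma\int(f^\varepsilon)^2-\frac12=\frac{\gamma(2\gamma+\varepsilon)}{4(\gamma+\varepsilon)^2}-\frac12=-\frac{3\varepsilon}{4\gamma}+O(\varepsilon^2).$$

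The derivative $(f^\varepsilon)'$ is supported on $O$ and has $L^2$ norm of order $\varepsilon^{-1/2}$. So the cross term satisfies

$$\frac1v\Big|\int f^\varepsilon\chi'\Big|=\frac1v\Big|\int_O(f^\varepsilon)'\chi\Big|=o(\varepsilon^{1/2}/v)=o(v^{-2}).$$

By (4),

$$v^2\,\partial_vR\longrightarrow\gamma W-\frac{3\,t^{5/2}}{4\sqrt2\,\gamma}.$$

The limit changes sign at $t^5=32\gamma^4W^2/9$. Since $R$ is concave in $v$, the ratio $\hat v/\Lambda^{1/5}$ converges to this value of $t$. ∎

### A.7 Proof of Theorem 7

**The bound.** Rescale prices so that $\gamma=1$. Since $Y\equiv0$, admissible functions are functions $H(x)$ of one variable. For $z\ge0$ put $D_H(z)=\int(H(x+z)-H(x))^2dx$.

The difference inside the square has integral $z$ and is supported on an interval of length $z+2$. So $D_H(z)\ge z^2/(z+2)$. For $z\ge2$ we also have

$$D_H(z)=z-2+\int_{-1}^1\big(H^2+(1-H)^2\big)\ge z-1 .$$

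For the uniform law, $D_{H_0}(z)$ equals $z^2/2-z^3/12$ when $z\le2$, and $z-2/3$ when $z\ge2$. Therefore

$$z+10D_H(z)-9D_{H_0}(z)\ \ge\ \begin{cases}\dfrac{z(2-z)(4+6z-3z^2)}{4(z+2)},&0\le z\le2,\\[2mm]2z-4,&z\ge2,\end{cases}$$

and both expressions are nonnegative. Take $H$ to be a minimizer at $v=0$, put $z=|\iota Z_\tau|$, and take expectations:

$$9\,\mathcal E_0(H_0)\le\bar\tau\iota m+10\,\bar\tau A(0).$$

By (2), Theorem 3 and (10), $R(v)\le\iota m+\mathcal E_0(H_0)/\bar\tau$. Hence $9R(v)\le10(\iota m+A(0))=10R(0)$.

**Sharpness.** Take $K=\gamma=1$ and $\nu=\frac12(\delta_2+\delta_{-2})$, so that $m=2$. Let arrivals be Poisson with rate $\lambda$.

At $v=0$, use the test function $H=\frac12$ on $[-1,1)$. Since $\lambda(1-\varphi_0)\le\psi$, formula (9) gives $A(0)\le D_H(2)=1$. So $R(0)\le3$.

Now fix $v>0$. Let $\lambda\to\infty$ along a sequence for which the invariant laws converge, with limiting distribution function $H$. Since $\lambda(1-\varphi_v)\to\psi+v\omega^2/2$, Fatou's lemma in (9) gives

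$$\liminf A(v)\ge D_H(2)+v\int(H')^2 .$$

The last integral is infinite if $H$ has no square-integrable density. With $d=\|H-H_0\|_\infty$, we have

$$D_H(2)\ge\tfrac43-4d,\qquad\int(H')^2=\tfrac12+\int(H'-H_0')^2\ge\tfrac12+\tfrac12d^2 .$$

Hence $\liminf R(v)\ge\frac{10}3-4d+\frac12vd^2\ge\frac{10}3-\frac8v$. Letting $v\to\infty$ shows that $10/9$ cannot be lowered.

**Depth.** Let $\beta=0$. Then $KA(K,0)$ is the volume rate for the increments of $Z$ and the interval $[-K\gamma,K\gamma]$. By Lemma 1 it is nonincreasing in $K$, and so is $KR(K,0)$.

If $\nu=0$, then $R\le0$ and $K^*\equiv0$. Otherwise $R(K,0)\ge\gamma m/K$, so $K_0=K^*(0)>0$. If $K=K^*(v)\ge K_0$, then

$$Kc(K)=KR(K,v)\le\tfrac{10}9KR(K,0)\le\tfrac{10}9K_0\,c(K_0)\le\tfrac{10}9K_0\,c(K).$$

Divide by $c(K)>0$.

**Part 2.** At $v=0$ all $\xi_i$ vanish, and $0\in I_i$ for every $i$. Lemma 1 gives $A=R=0$, so $K^*(0)=0$. The flow is not neutral, because $0<\operatorname{ess\,sup}|Y|<2\gamma$. Theorem 4 gives $K^*(v^*)>0$. ∎

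### A.8 Proof of Theorem 8

Proposition 2 and the Dirichlet principle hold with $e_n=(U_{T_n},Y_n)$. Write $\mathcal E_v^{\rm sv}$ and $A^{\rm sv}$ for the energy and volume rate. Take an admissible $h(u,y,x)$ that is a distribution function in $x$. Let $M_\omega(u)$ be the characteristic function of the law with distribution function $\mathbb E\,h(u,Y,\cdot)$. The calculation leading to (9) gives

$$\mathcal E_v^{\rm sv}(h)=2\,\mathbb E\int\operatorname{Var}\big(h(U_0,Y,x)\mid U_0\big)dx+\frac1\pi\int\frac{\mathbb E|M_\omega(U_0)|^2-C_\omega(v)}{\omega^2}\,d\omega, \tag{14}$$

where

$$C_\omega(v)=\operatorname{Re}\,\mathbb E\Big[\overline{M_\omega(U_0)}\,M_\omega(U_\tau)\exp\Big(-\tau\psi(\omega)-\frac{v\omega^2}2\int_0^\tau U_t\,dt\Big)\Big].$$

**Concavity.** Let $-\mathcal L$ be the generator of $U$ on $L^2$ of its stationary law. By reversibility, $\mathcal L$ is self-adjoint and nonnegative. First replace $U_t$ in the exponent by $U_t\wedge N$, and put $V(u)=v\omega^2(u\wedge N)/2$. Since $\tau$ is exponential with rate $\lambda$, the Feynman–Kac formula shows that the truncated version of $C_\omega(v)$ equals

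$$\lambda\big\langle M_\omega,(\lambda+\psi+\mathcal L+V)^{-1}M_\omega\big\rangle=\lambda\sup_g\Big\{2\operatorname{Re}\langle M_\omega,g\rangle-\big\langle g,(\lambda+\psi+\mathcal L+V)g\big\rangle\Big\}. \tag{15}$$

The supremum is over the domain of $\mathcal L$. It is a supremum of affine functions of $v$, hence convex. Letting $N\to\infty$ shows that $C_\omega$ is convex.

For small $\omega\ne0$ we have $M_\omega\ne0$, so $C_\omega(0)>0$. The function $C_\omega$ is continuous on $[0,\infty)$ and tends to zero at infinity. It is a Laplace transform, hence analytic on $(0,\infty)$. If it were affine on an interval, it would be affine everywhere and therefore identically zero. So it is strictly convex. As in Appendix A.3, $A^{\rm sv}$ and $R^{\rm sv}$ are strictly concave.

**The bounds (5).** Dropping $\mathcal L$ in (15) and letting $N\to\infty$ gives

$$C_\omega(v)\le\mathbb E\big[|M_\omega(U_0)|^2\varphi_{vU_0}(\omega)\big].$$

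Comparing (14) with (9), we obtain

$$\mathcal E_v^{\rm sv}(h)\ge\mathbb E\,\mathcal E_{vU_0}\big(h(U_0,\cdot,\cdot)\big)\ge\bar\tau\,\mathbb EA(vU_0).$$

For the upper bound, take $h$ to be a baseline minimizer, which does not depend on $u$. Jensen's inequality conditional on $\tau$ gives $C_\omega(v)\ge|M_\omega|^2\varphi_v(\omega)$. Hence $A^{\rm sv}(v)\le A(v)$. Together with (2), this proves (5).

**The hump.** We have $A^{\rm sv}(0)=A(0)$. As $v\downarrow0$, the nonnegative quotient $(A(vU_0)-A(0))/v$ increases to $U_0A'(0+)$. By monotone convergence and (5), $R^{\rm sv}$ and $R$ have the same right derivative at zero. With strict concavity, this gives Part 1 of Theorem 4. The other parts follow exactly as in Appendix A.4. ∎

### A.9 Proofs of Propositions 9 and 10

By Lemma 1, cumulative volume equals

$$\min\Big\{\sum_{i=1}^n|x_i-x_{i-1}-\xi_i|\ :\ x_0=X_0,\ |x_i-Y_i|\le\gamma\text{ for }1\le i\le n\Big\}.$$

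It is therefore convex in $(\xi_i)$ and in $\gamma$.

**Proposition 9.** Divide the arrivals into consecutive groups of four. Mark a group if all four traders are arbitrageurs and market orders shift the gap as follows:

- by at least $2\gamma$ between the first and second arrivals;
- by zero between the second and third;
- by at most $-2\gamma$ between the third and fourth.

Groups are marked with positive probability, independently of $B$.

Condition on $Z$, $(\tau_n)$, $(Y_n)$, and the price increment between the second and third arrivals of each marked group. All other price increments remain centered. By Jensen's inequality, replacing them with zero does not raise expected volume.

After this replacement, the gap in a marked group is $\gamma$ after the second arrival and $-\gamma$ after the fourth. Let $w$ be the gap increment between the second and third arrivals, and compare with $w=0$.

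- If $w\ge0$, the third trade grows by $w$.
- If $-2\gamma\le w<0$, the fourth trade grows by $|w|$.
- If $w<-2\gamma$, the third trade grows by $|w|-2\gamma$ and the fourth by $2\gamma$.

In each case volume rises by $|w|$, and no other trade changes. Since $w$ is proportional to $\sqrt v$, we get $\gamma A(v)\ge\gamma A(0)+\kappa\sqrt v$ for some $\kappa>0$.

Proposition 2 did not use symmetry. So the stated bound, Part 2 of Theorem 4, and (12) all follow. If $K^*(0)>0$, the bound and (12) give $K^*(v)>K^*(0)$ for small $v>0$. Thus zero is not a maximizer unless $K^*\equiv0$. ∎

**Proposition 10.** The path with gas follows the projection rule, with $I_n$ replaced by $\mathbb R$ whenever trader $n$ abstains. The gas-free path is feasible for these intervals. By Lemma 1, gas cannot increase volume.

A trader at distance $d$ from her interval has surplus $Kd^2/2$. She abstains only if $d\le\delta:=\sqrt{2\bar g/K}$. The path with gas therefore satisfies $|X_n-Y_n|\le\gamma+\delta$. By Lemma 1, its volume rate is at least $A_{\gamma+\delta}$.

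Convexity in the fee gives

$$\gamma\,(A_\gamma-A_{\gamma+\delta})\le2\delta\,(A_{\gamma/2}-A_\gamma)\le2\delta A_{\gamma/2}.$$

The accounting identity of Appendix A.2 still applies, and it converts these volume bounds into the stated bounds on returns. ∎
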